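# Testing Ranking Models with Pairwise Comparisons

Claude

*Autonomous unpublished manuscript*

## Abstract

Rank elicitation methods gain efficiency by assuming that preferences follow a Mallows model. We study the cost of checking this assumption when each respondent answers one adaptively chosen pairwise comparison. Misfit is measured by a Kolmogorov–Smirnov type distance: the largest discrepancy in any [0,1]-valued statistic whose mean is determined by pairwise probabilities.

For $M$ items and spread at most $\phi$, we test the Mallows hypothesis against all distributions on rankings at distance more than $\epsilon$, using $\tilde O(M\min\{M,1/(1-\phi)\}/\epsilon^2)$ comparisons in expectation. This is optimal up to logarithmic factors for $\phi\ge 1/2$ and small $\epsilon$. The result rests on a model-free two-sample test, whose cost is governed by the expected Kendall distance between two respondents. If the population follows a Babington Smith model with bounded parameters and $\phi$ is bounded away from 1, then $\tilde O(M/\epsilon^2)$ comparisons even certify the fit of the entire distribution in total variation.

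## 1. Introduction

Surveys and crowd-sourcing services often collect preferences one comparison at a time. A statistical model lets the learner extrapolate from the few pairs it examines to all the others. Busa-Fekete, Hüllermeier & Szörényi (2014) showed how to do this for the Mallows model, and recovered its center with a nearly linear number of comparisons. Their guarantees require the model to be correct. They therefore asked for a test of Kolmogorov–Smirnov type that decides from pairwise comparisons whether it could be.

Such a test seems to need all $\binom M2$ pairs, since the model might fail on any of them. Moreover, small errors on many pairs can add up to a large error in the predicted value of a ranking loss. We overcome both difficulties with the one property shared by all populations: each respondent has a transitive order.

Our results are as follows. Sample complexities are in expectation, and $\tilde O$ hides logarithmic factors.

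- Two arbitrary populations can be compared at accuracy $\epsilon$, in the distance defined in Section 4, with $\tilde O((M+V)/\epsilon^2)$ comparisons. Here $2V$ is the expected Kendall distance between two respondents of the first population. It need not be known (Theorem 6).
- The Mallows hypothesis, with unknown center and unknown spread at most $\phi$, can be tested against arbitrary populations with $\tilde O(M\min\{M,1/(1-\phi)\}/\epsilon^2)$ comparisons (Theorem 8). For $\phi\ge1/2$ and small $\epsilon$, this is optimal up to logarithms (Theorem 12).
- Against Babington Smith models with bounded parameters, a family of dimension $\binom M2$, the hypothesis can be tested in total variation. For $\phi$ bounded away from 1, the cost is $\tilde O(M/\epsilon^2)$ (Theorem 11). This is optimal up to logarithms for fixed $\phi\in[1/2,1)$ and small $\epsilon$ (Theorem 13).

For comparison, the bound of Busa-Fekete et al. for finding the center is $\tilde O(M/(1-\phi)^2)$. At constant accuracy and up to logarithms, the test in Theorem 8 fits within this budget, and it is polynomially cheaper when $1/(1-\phi)$ grows like a power of $M$.

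Section 2 discusses earlier work. Sections 3–5 introduce the notation, the testing problems and the models. Section 6 contains the algorithms, Section 7 the lower bounds, and Section 8 open questions.

## 2. Related work

Diagnostics for ranking models go back at least to Cohen & Mallows (1983). Busa-Fekete et al. (2021) study identity testing for the Mallows model. Both use complete rankings.

For pairwise data, Rastogi et al. (2022) obtain minimax two-sample tests in Frobenius norm, Makur & Singh (2025) test generalized Thurstone models, and Singh & Davidov (2026) test linear stochastic transitivity. In these works, the compared pairs are not chosen adaptively. In the online setting, Haddenhorst et al. (2021) test stochastic transitivity, and Falahatgar et al. (2018) estimate all pairwise probabilities under transitivity assumptions. We are not aware of an earlier finite-sample solution to the Mallows testing problem posed above.

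Several of our tools are borrowed.

- Quicksort on inconsistent comparisons was analyzed through triples by Ailon et al. (2008) and Ailon & Mohri (2008). Acharya et al. (2018) used it for approximate sorting.
- Procedure 1 is an instance of Levin's work investment strategy (see Goldreich, 2017).
- The passage from cut norms to vector factorizations uses Grothendieck's inequality, as in Alon & Naor (2006).
- Theorem 10 combines the pseudo-likelihood idea of Besag (1975) with a comparison of exponential family members through their marginals, as used by Daskalakis et al. (2019) for Ising models.

Straszak & Vishnoi (2019) prove general polynomial stability bounds for maximum entropy distributions. We need a sharper bound, which involves only a sparse set of marginals.

## 3. Notation

A ranking $r$ is a bijection on $[M]$, where $M\ge2$, and $i\succ j$ means $r_i<r_j$. For a distribution $P$ on rankings, let $p_{ij}=P(i\succ j)$. We define $q_{ij}$ from $Q$ in the same way. Set
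$$V(P)=\sum_{i<j}p_{ij}p_{ji},\qquad V_{\max}(P)=\max_i\sum_{j\ne i}p_{ij}p_{ji}.$$
Two independent draws from $P$ disagree on $2V(P)$ pairs on average. The letters $c,C$ denote positive absolute constants, which may change between occurrences. Logarithms are natural.

The *angle* of a probability $p$ is $a(p)=\arcsin\sqrt p$, and $h(p,q)=|a(p)-a(q)|$. Then $h(1-p,1-q)=h(p,q)$, and $\cos h(p,q)=\sqrt{pq}+\sqrt{(1-p)(1-q)}$ is jointly concave. Also,
$$|p-q|\le h(p,q),\qquad |\sqrt p-\sqrt q|\le h(p,q).\tag{1}$$
The Bernoulli divergence satisfies $\mathrm{kl}(p,q)\ge-2\log\cos h(p,q)\ge h(p,q)^2$. By Chernoff's bound, the mean $\hat p$ of $n$ trials therefore obeys
$$\Pr\big(h(\hat p,p)>\tau\big)\le2e^{-n\tau^2}.\tag{2}$$

For a matrix $D$, let $\gamma_2(D)$ be the minimum of $\max_i\|x_i\|\cdot\max_j\|y_j\|$ over all representations $D_{ij}=\langle x_i,y_j\rangle$. This is a norm, and it is at most the largest Euclidean norm of a row. For a matrix made of blocks with disjoint rows and disjoint columns, it is the maximum over the blocks.

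## 4. Preference-based model testing

In each step, the learner selects a pair and observes its order in a fresh ranking drawn from the population. Such data do not determine the population. For example, the uniform distribution has the same pairwise probabilities as an even mixture of a ranking and its reversal.

The statistics whose means are determined by pairwise probabilities are those of the form
$$Z(r)=\theta_0+\sum_{i<j}\theta_{ij}\mathbf 1[i\succ j].$$
They include Borda scores and all weighted Kendall losses. Define
$$\mathrm{KS}(P,Q)=\max\{\,|\mathbb E_PZ-\mathbb E_QZ| : Z\text{ has this form and }0\le Z\le1\,\}.$$
Clearly, $\max_{i,j}|p_{ij}-q_{ij}|\le \mathrm{KS}(P,Q)\le\mathrm{TV}(P,Q)$.

Write $\operatorname{osc}(\theta)=\max Z-\min Z$. For an antisymmetric matrix $\Delta$, let $\|\Delta\|$ be the maximum of $\sum_{i<j}\theta_{ij}\Delta_{ij}$ subject to $\operatorname{osc}(\theta)\le1$. Thus $\mathrm{KS}(P,Q)=\|(p_{ij}-q_{ij})\|$.

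**Proposition 1.**

1. $\mathrm{KS}(P,Q)\le t$ if and only if there are distributions $R,R'$ for which $(P+tR)/(1+t)$ and $(Q+tR')/(1+t)$ have identical pairwise probabilities.
2. For every matrix $D$, we have $\|D-D^\top\|\le16\gamma_2(D)$.

*Proof.* Let $\mathcal L$ be the polytope of pairwise probabilities of distributions on rankings. The support function of $\mathcal L-\mathcal L$ is $\operatorname{osc}$. Hence $\|\Delta\|\le t$ if and only if $\Delta\in t(\mathcal L-\mathcal L)$, which proves the first claim.

Now let $\operatorname{osc}(\theta)\le1$, extend $\theta$ antisymmetrically, and put $\theta(S,T)=\sum_{i\in S,j\in T}\theta_{ij}$. If $S$ and $T$ are disjoint, exchanging them as consecutive blocks of a ranking shows that $|\theta(S,T)|\le1$. In general,
$$\theta(S,T)=\theta(S\setminus T,T)+\theta(S\cap T,T\setminus S),$$
so $|\theta(S,T)|\le2$. Thus $|x^\top\theta y|\le8$ for all sign vectors $x,y$. By Grothendieck's inequality, replacing signs with vectors of norm at most one increases this maximum by a factor less than 2. Therefore $\sum_{i<j}\theta_{ij}(D_{ij}-D_{ji})=\sum_{i,j}\theta_{ij}D_{ij}\le16\gamma_2(D)$. ∎

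The first claim gives KS an operational meaning. It is the proportion of respondents one must add to both populations to make them indistinguishable by any number of comparisons.

**Remark 2.** KS can exceed the largest entrywise difference by a factor of order $\sqrt M$. There is an antisymmetric sign matrix $s$ with $\operatorname{osc}(s)=O(M^{3/2})$ (de la Vega, 1983). For $\Delta=s/(32\sqrt M)$, this and Proposition 1 give $c\le\|\Delta\|\le1/2$. Since $\mathcal L$ is symmetric about the point with all entries $1/2$, the numbers $1/2+\Delta_{ij}$ are the pairwise probabilities of some population.

We consider three goals. In each, the error probability must be at most $\delta$, where $0<\epsilon,\delta\le1/2$. The family $\mathcal M_\Phi$ of Mallows models is defined in the next section.

**TST (two-sample test).** Given access to $P$ and $Q$, accept if their pairwise probabilities agree. Reject if $\mathrm{KS}(P,Q)>\epsilon$.

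**GOF (goodness of fit).** Accept if $P\in\mathcal M_\Phi$. Reject if $\mathrm{KS}(P,G)>\epsilon$ for all $G\in\mathcal M_\Phi$.

**TVD (total variation distance).** Given that $P$ is a Babington Smith model with bounded parameters, accept if $P\in\mathcal M_\Phi$. Reject if $\mathrm{TV}(P,G)>\epsilon$ for all $G\in\mathcal M_\Phi$.

## 5. Mallows and Babington Smith models

A Mallows model with center $\tilde r$ and spread $\phi\in[0,1]$ gives $r$ a probability proportional to $\phi^{d(r,\tilde r)}$, where $d$ is the Kendall distance. For an interval $\Phi=[\phi_-,\phi_+]$, the family $\mathcal M_\Phi$ contains all such models with $\phi\in\Phi$. We write
$$\beta=\log(1/\phi),\qquad w=1/(1-\phi_+)\in[1,\infty],\qquad \bar w=\min\{M,w\}.$$

A Babington Smith model has $P(r)\propto\exp\big(\sum_{i<j}\vartheta_{ij}\mathbf 1[j\succ i]\big)$; see Marden (1995). It maximizes entropy among distributions with its pairwise probabilities. The family includes the generalized Mallows and Mallows–Bradley–Terry models. We call a model *$B$-bounded* if all $|\vartheta_{ij}|\le B$.

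The *signed gap* of $(i,j)$ is $\tilde r_j-\tilde r_i$. Mallows (1957) showed that a pair with gap $d\ge1$ is inverted with probability $g_d$, where
$$1-g_d=\frac{d+1}{1-\phi^{d+1}}-\frac d{1-\phi^d}.$$
The cases $\phi\in\{0,1\}$ are understood as limits. Let $\mu_d=1/2-g_d$.

**Lemma 3.** There are absolute constants $c_0,C_1>0$ for which the following hold.

1. $g_d$ is nonincreasing in $d$, and continuous and nondecreasing in $\phi$. Moreover, $c_0\min\{1,\beta d\}\le\mu_d\le\beta d/2$.
2. $g_d\le2e^{-\beta d/2}$ and $\sum_d g_d\le1/\beta$. In particular, every $G\in\mathcal M_\Phi$ has $V_{\max}(G)\le2\bar w$ and $V(G)\le M\bar w$.
3. If the signed gaps of $(i,j)$ and $(k,l)$ differ by at most $ms$, for integers $m,s\ge1$, then $h(p_{ij},p_{kl})\le C_1m\mu_s$.

*Proof.* Let $\sigma(x)=1/(1+e^{-x})$. Let $\xi,\xi'$ be independent with distribution function $\sigma$, and let $F$ be the distribution function of $\xi-\xi'$. Substituting $t=e^y$ gives
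$$\int\sigma(x+y)(1-\sigma(y))\,dy=\frac{x}{1-e^{-x}}.$$
The derivative of the left side is $F(x)$. Consequently, with $\zeta$ uniform on $[0,1]$ and independent of $\xi$, a pair with signed gap $d$ satisfies
$$p_{ij}=\mathbb E\,F(x_d)=\mathbb E\,\sigma(\xi+x_d),\qquad x_d=\beta\operatorname{sgn}(d)(|d|+\zeta).\tag{3}$$

The density of $F$ is symmetric, continuous, positive and at most $1/4$. This proves the first claim.

For the second claim, use $g_d\le1-F(\beta d)$, together with $1-F(x)\le2e^{-x/2}$ and $\int_0^\infty(1-F)=1$. The bounds on $V_{\max}$ and $V$ follow from $1/\beta\le w$ and $V_{\max}\le M/4$.

In the third claim, the two values of $x_d$ differ by at most $\beta(ms+2)\le3m\beta s$. The function $a\circ\sigma$ is $1/4$-Lipschitz. Concavity of $\cos h$ then gives $h(p_{ij},p_{kl})\le\min\{\pi/2,\,3m\beta s/4\}$. By the first claim, $C_1=2/c_0$ suffices. ∎

## 6. Algorithms

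Let $\lambda=C_0\log(M/(\epsilon\delta))$, where $C_0$ is a large absolute constant. In Section 6.3, the argument of the logarithm is multiplied by $Bw$.

To *estimate an angle within $\tau$* means to compare the pair $\lceil\lambda/\tau^2\rceil$ times. By (2), this fails with probability at most $2e^{-\lambda}$. Each algorithm below has polynomially many failure events, each of probability $O(e^{-\lambda})$. We choose $C_0$ so that their union has probability at most $\delta/M^2$, and call its complement the *good event*.

We first need a routine that detects a large weighted sum of squared discrepancies. It takes a set $J$ of pairs, weights $u_e>0$ with sum $W\ge\eta^2$, and access to two populations. For $e=(i,j)$, write $h_e=h(p_{ij},q_{ij})$. In all our applications, $\log(W/\eta^2)=O(\lambda)$.

> **Procedure 1: SCAN$(J,u,\eta)$**
>
> 1. For each $t=0,1,\dots$ with $\tau_t:=2^t\eta/\sqrt W\le\pi/2$:
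>    - Draw $\lceil4^t\lambda\rceil$ pairs independently with probabilities $u_e/W$.
>    - For each, estimate the angle in both populations within $\tau_t/8$.
>    - Reject if the two estimates differ by more than $\tau_t/2$.
> 2. Accept.

**Lemma 4.** SCAN uses $O(\lambda^3W/\eta^2)$ comparisons. On the good event:

1. It accepts if $h_e\le\eta/(4\sqrt W)$ for every $e\in J$.
2. If it accepts, then $\sum_e u_eh_e^2\le C\lambda\eta^2$.

*Proof.* There are $O(\lambda)$ scales, each costing $O(4^t\lambda^2/\tau_t^2)=O(\lambda^2W/\eta^2)$. At scale $t$, the value $h_e$ is estimated within $\tau_t/4$. This proves the first claim.

Let $\pi_t$ be the fraction of the weight on pairs with $h_e\ge\tau_t$. If $\pi_t>4^{-t}$, such a pair is drawn except with probability $e^{-\lambda}$, and it causes rejection. Acceptance therefore implies
$$\sum_eu_eh_e^2\le W\tau_0^2+\sum_t4\tau_t^2W\pi_t\le C\lambda\eta^2.\qquad∎$$

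### 6.1. The two-sample test (TST)

The test begins by running quicksort on single, noisy answers. It uses the recursion tree to decide which pairs need attention.

> **Procedure 2: PIVOTTREE**
>
> 1. Start with $U=[M]$.
> 2. If $|U|\ge2$, choose a uniform pivot $z\in U$ and compare every other item of $U$ with $z$ once. Let $U^+$ contain the items that won and $U^-$ those that lost. Recurse on both sets.
> 3. If the recursion has not ended after $K=\lceil5\log M\rceil$ levels, start again.

We call the sets that are split *nodes*. At a node $U$, let $e_i$ be the probability that a fresh comparison of $i$ with $z$ contradicts the recorded one. Thus $e_i=p_{zi}$ on $U^+$ and $e_i=p_{iz}$ on $U^-$. Put $e(U)=\sum_{i\in U\setminus\{z\}}e_i$.

**Lemma 5.** For any matrix of comparison probabilities, PIVOTTREE uses at most $2MK$ comparisons in expectation. Its output satisfies
$$\mathbb E\sum_U|U|\,e(U)\le8KV.$$
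Except with probability $2Me^{-\lambda}$, every node has $e(U)\le4V_{\max}+\lambda$.

*Proof.* Every tournament on three items has an item with one win and one loss. Hence, for each triple, the three probabilities that a member separates the other two when used as pivot sum to at least 1. Splitting $n$ items therefore leaves at most $\frac2n\binom n3\le\frac23\binom n2$ pairs together in expectation. After $K$ levels, the expected number of remaining pairs is at most $1/2$. So each attempt succeeds with probability at least $1/2$.

Within an attempt, given $U$ and $z$, the $e_i$ are independent, lie in $[0,1]$, and have means $2p_{iz}p_{zi}$. Averaging over $z$ gives
$$\mathbb E\big[\,|U|\,e(U)\mid U\big]=4\sum_{\{i,j\}\subseteq U}p_{ij}p_{ji}.$$
Each level thus contributes at most $4V$. Also $\mathbb E[\exp e(U)\mid U,z]\le\exp(4V_{\max})$, so Markov's inequality gives the tail bound $e^{-\lambda}$ for each of the at most $M$ nodes. Conditioning on success at most doubles these bounds. ∎

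Every pair either contains the pivot of a node holding both items, or is separated at exactly one node. In the second case, with $i\in U^+$ and $j\in U^-$, transitivity gives
$$p_{ji}\le p_{zi}+p_{jz}=e_i+e_j.\tag{4}$$
The same holds under $Q$ for the same tree. We distinguish the two populations by writing $e_i^P$ and $e_i^Q$.

> **Algorithm 3: TWOSAMPLE$(P,Q,\epsilon,\delta)$**
>
> 1. Set $\eta=c\epsilon/\lambda^2$. Run PIVOTTREE on $P$.
> 2. At each node and for each non-pivot $i$, obtain estimates $\hat a_i^P,\hat a_i^Q$ of the angles of $e_i^P,e_i^Q$ within $\eta$. Reject if they differ by more than $3\eta$. Otherwise set $b_i=\hat a_i^P+4\eta$.
> 3. Call a pair $\{i,j\}$ separated at this node *settled* if $b_i,b_j\le10\eta$. Give every other separated pair the weight $u_{ij}=2\max\{b_i,b_j\}^2$, and assign it to a member with the smaller $b$-value.
> 4. For each item $i$, let $J_i$ be the set of pairs assigned to it over all nodes. If $J_i\neq\emptyset$, run SCAN$(J_i,u,\eta)$.
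> 5. Accept if no step has rejected.

**Theorem 6.** Let $P$ and $Q$ be arbitrary distributions on rankings. With probability at least $1-\delta$, TWOSAMPLE rejects if $\mathrm{KS}(P,Q)>\epsilon$, and accepts if
$$\max_{i\ne j}h(p_{ij},q_{ij})\le\frac{c\,\epsilon}{\lambda^3\sqrt{1+V_{\max}(P)}}.\tag{5}$$
Its expected number of comparisons is
$$O\!\left(\frac{M+V(P)}{\epsilon^2}\,\lambda^8\right).$$

*Proof.* Suppose that the good event holds and step 2 does not reject. Then, at every node,
$$h(e_i^P,e_i^Q)\le5\eta,\qquad \max\{e_i^P,e_i^Q\}\le b_i^2,\qquad b_i\le a(e_i^P)+5\eta .$$
If $b_i>10\eta$, it follows that $b_i\le2a(e_i^P)\le\pi\sqrt{e_i^P}$. An unsettled pair $\{i,j\}$ assigned to $i$ therefore has $\eta^2\le u_{ij}\le20e_j^P$. The total weight of $J_i$ satisfies
$$W_i\le20\sum_{U\ni i}e^P(U).\tag{6}$$

*Sample complexity.* Even off the good event, $W_i=O(M)$. Thus (6) and Lemma 5 give $\mathbb E\sum_iW_i=O(KV(P)+1)$. Step 2 costs $O(MK\lambda/\eta^2)$, and step 4 costs $O(\lambda^3\sum_iW_i/\eta^2)$. The stated bound follows.

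*Acceptance.* Under (5), every discrepancy is at most $\eta$, so step 2 does not reject. By (6) and Lemma 5, $W_i\le80\lambda^2(1+V_{\max}(P))$. For a small enough constant in (5), every call to SCAN accepts by Lemma 4.

*Rejection.* We show that acceptance implies $\mathrm{KS}(P,Q)\le\epsilon$. Orient each pair in one direction, and let $D$ contain $p_{ij}-q_{ij}$ at each oriented pair $(i,j)$ and zero elsewhere. Then $D-D^\top=(p_{ij}-q_{ij})$. We split $D$ into three parts.

First, orient each pivot pair from the non-pivot to the pivot. A row has at most $K$ such entries, each of size at most $5\eta$. This part has $\gamma_2\le5\eta\sqrt K$.

Second, orient each unsettled pair away from the item to which it is assigned. By (4), one of its two outcomes has probability at most $u_{ij}$ in both populations. So (1) gives $(p_{ij}-q_{ij})^2\le4u_{ij}h(p_{ij},q_{ij})^2$. By Lemma 4, every row has norm $O(\eta\sqrt\lambda)$, which bounds $\gamma_2$ for this part.

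Third, consider the settled pairs, which were never queried. At a node with pivot $z$, they form a rectangle $S\times T\subseteq U^+\times U^-$. All its items have $e_i^P,e_i^Q\le100\eta^2$. Let $\ell=\lceil\log_2M\rceil$. For every ranking $r$, we can write
$$\mathbf 1[j\succ i]=\langle x_i(r),y_j(r)\rangle,\qquad \|x_i(r)\|^2,\ \|y_j(r)\|^2\le\ell .$$
Indeed, index the coordinates by dyadic intervals of ranks. Let $x_i$ indicate that $r_i$ is in the second half of the interval, and let $y_j$ indicate that $r_j$ is in the first half.

If $j\succ i$ and $i\succ z$, then $j\succ z$. Hence
$$\mathbf 1[j\succ i]=\big\langle\mathbf 1[z\succ i]\,x_i,\;y_j\big\rangle+\big\langle\mathbf 1[i\succ z]\,x_i,\;\mathbf 1[j\succ z]\,y_j\big\rangle .$$
Taking expectations expresses $p_{ji}$ as a sum of two inner products of vector-valued functions in $L^2(P)$. In each, one factor has norm at most $10\eta\sqrt\ell$ and the other at most $\sqrt\ell$. So the matrix $(p_{ji})_{i\in S,j\in T}$ has $\gamma_2\le20\ell\eta$. The same holds for $Q$.

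Nodes on one level are disjoint. Summing over levels, the settled part of $D$ has $\gamma_2\le40K\ell\eta$.

Altogether, Proposition 1 gives $\mathrm{KS}(P,Q)\le C\lambda^2\eta$. This is at most $\epsilon$ when the constant in $\eta$ is small enough. ∎

### 6.2. Goodness of fit (GOF)

To test the Mallows family, we fit one of its members and compare it with the population. Recovering the exact center would be too expensive when $\phi$ is close to 1. The tolerance in (5) makes this unnecessary.

**Lemma 7.** Let $0<\tau\le1$ with $\log(1/\tau)=O(\lambda)$. There is a procedure FIT$(\Phi,\tau)$ that, for any $P$, returns some $\hat G\in\mathcal M_\Phi$ after an expected
$$O\big(\lambda^2(M\min\{w,1/\tau\}^2+\tau^{-2})\big)$$
comparisons. If $P\in\mathcal M_\Phi$, then on the good event all pairwise angles of $P$ and $\hat G$ differ by at most $C\tau$.

*Proof.* *The center.* Set $\tau'=\max\{\tau,c_0/(2w)\}$. Run PIVOTTREE, replacing each comparison by the majority of $2\lceil\lambda/\tau'^2\rceil+1$ comparisons. Let $\hat r$ be the resulting order. By Lemma 5, the expected cost is $O(M\lambda^2/\tau'^2)$.

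Suppose $P\in\mathcal M_\Phi$. Let $s$ be the largest gap with $\mu_s\le\tau'$, or zero if there is none. On the good event, only pairs with gap at most $s$ are decided incorrectly. If $i$ precedes $j$ in $\hat r$, they were compared directly or separated by a pivot, so $\tilde r_i\le\tilde r_j+2s$. Counting the items before and after $i$ gives $|\hat r_i-\tilde r_i|\le2s$. Signed gaps therefore change by at most $4s$.

If $\tau'>\tau$, then $\mu_1\ge c_0/w>\tau'$, so $s=0$ and the center is exact. Otherwise $\tau'=\tau$. In both cases, Lemma 3 shows that replacing $\tilde r$ by $\hat r$ changes each angle by at most $4C_1\tau$.

*The spread.* Comparing the items of estimated ranks $1$ and $1+d$ estimates $a(g_d(\phi))$ within $\tau_1=(4C_1+1)\tau$, at cost $O(\lambda/\tau^2)$. Define
$$\operatorname{dist}(\phi,\phi')=\max_{1\le d<M}h(g_d(\phi),g_d(\phi')).$$
Build a grid from $\phi_-$ to $\phi_+$ whose consecutive points have distance $3\tau_1$, except for a possibly shorter last step. By monotonicity, $\sum_da(g_d)$ grows by at least $3\tau_1$ in each full step. The grid thus has $O(M/\tau)$ points.

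For a full step $[\phi_m,\phi_{m+1}]$, query a gap attaining the distance. Compare the estimate with the midpoint of the two angles. If it is above the midpoint, then $\phi>\phi_m$. Otherwise $\phi<\phi_{m+1}$.

Binary search for a change of answer takes $O(\lambda)$ such queries. It confines $\phi$ to the grid steps adjacent to one point $\hat\phi$, so $\operatorname{dist}(\phi,\hat\phi)\le3\tau_1$. Return the model with parameters $\hat r$ and $\hat\phi$. ∎

> **Algorithm 4: MALLOWSGOF$(\Phi,\epsilon,\delta)$**
>
> 1. Set $\hat G=$ FIT$\big(\Phi,\ c\epsilon/(\lambda^3\sqrt{\bar w})\big)$.
> 2. Run TWOSAMPLE$(\hat G,P,\epsilon,\delta)$, simulating the comparisons from $\hat G$.
> 3. Return its decision, together with $\hat G$ if it accepts.

**Theorem 8.** Let $P$ be any distribution on rankings. With probability at least $1-\delta$, MALLOWSGOF accepts if $P\in\mathcal M_\Phi$, and any model it returns satisfies $\mathrm{KS}(P,\hat G)\le\epsilon$. In particular, it solves GOF. Its expected number of comparisons is
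$$O\!\left(\frac M{\epsilon^2}\,\min\Big\{M,\frac1{1-\phi_+}\Big\}\,\lambda^8\right).$$

*Proof.* By Lemma 3, $V_{\max}(\hat G)\le2\bar w$ and $V(\hat G)\le M\bar w$. If $P\in\mathcal M_\Phi$, Lemma 7 ensures (5). Both correctness claims follow from Theorem 6, and the cost follows from that theorem and Lemma 7. ∎

**Remark 9.** An upper bound on the spread is not needed. Run the test with $\Phi=[0,1-2^{-m}]$ for $m=1,2,\dots$ while $2^m<M$, and finally with $\Phi=[0,1]$. Use confidence parameter $\delta/M^2$, and stop at the first acceptance. This tests the entire Mallows family. Its expected cost is $\tilde O(M\min\{M,1/(1-\phi)\}/\epsilon^2)$ on a Mallows population of spread $\phi$, and $\tilde O(M^2/\epsilon^2)$ on any population.

### 6.3. Total variation distance (TVD)

In this subsection, $B\ge1$, $\phi_-\ge e^{-B}$ and $w<\infty$. We show that a $B$-bounded model which resembles a Mallows model on a sparse set of pairs must resemble it as a distribution.

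Let $G\in\mathcal M_\Phi$, and relabel the items so that its center is the identity. Fix an integer $L_0\ge1$ and put $L=3L_0$. A pair $i<j$ is *short* if $j-i\le L$, and *long* otherwise.

An item $z$ is an *anchor* of $i$ if, for some $\ell\in\{L_0,2L_0,4L_0,\dots\}$, it is a multiple of $\ell$ and $\ell\le|z-i|\le6\ell$. Let $J(G)$ consist of all short pairs and all item–anchor pairs. Its size is $O(ML+M\log M)$.

**Theorem 10.** Let $P$ be a $B$-bounded Babington Smith model, $0<\gamma\le1/16$, and $L_0\ge2w\log(M^4/\gamma)$. Let $h_{ij}$ denote the difference between the angles of $P$ and $G$ on a pair. Then
$$\sum_{\{i,j\}\in J(G)}h_{ij}^2\le\gamma\quad\Longrightarrow\quad \mathrm{KL}(G\,\|\,P)\le C\,BL\gamma .$$

*Proof.* For $i<j$, let $X_{ij}=\mathbf 1[j\succ i]$, and write $f_{ij}=\mathbb E_PX_{ij}$ and $g_{ij}=\mathbb E_GX_{ij}$. We have
$$Z:=\log(P/G)=\theta_0+\sum_{i<j}\theta_{ij}X_{ij},\qquad|\theta_{ij}|\le2B.$$
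Lemma 3 and the choice of $L_0$ give
$$\sum_{j-i\ge L_0}g_{ij}\le\gamma/M^2.\tag{7}$$
Let $\mathcal B$ be the set of rankings with no long inversion.

*Step 1: few items cause all long inversions.* Let $S(r)$ be the set of items inverted with one of their anchors, and put $k=|S(r)|$. For a long pair $i<j$, choose a scale $\ell$ with $3\ell\le j-i<6\ell$. A multiple of $\ell$ in $[i+\ell,j-\ell]$ is an anchor of both items. By transitivity, $S(r)$ therefore meets every long inversion of $r$.

By (1), $f_{ij}\le2g_{ij}+2h_{ij}^2$. Each item–anchor pair puts at most two items in $S(r)$. Hence
$$\mathbb E_Pk\le8\gamma,\qquad P(\mathcal B)\ge1/2 .$$

The rankings in $\mathcal B$ are the linear extensions of a partial order. A linear extension of an induced suborder always extends to the whole order. We can thus fix a ranking $T(r)\in\mathcal B$ that agrees with $r$ on the items outside $S(r)$. Let $P'$ be the law of $T(r)$ for $r\sim P$.

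*Step 2: repairing a ranking loses little probability.* We claim that
$$\log\frac{P(r)}{P(T(r))}\le k\big(6BL+\log(2M)\big).\tag{8}$$
This is trivial for $k=0$. Otherwise fix $r$, and let $Y$ be the part of $\sum\vartheta_{ij}X_{ij}$ involving pairs that meet $S=S(r)$. For $s\in\mathcal B$, form $s^*$ by giving the items of $S$ their ranks in $r$, and filling the remaining ranks in the order of $s$. Then
$$\log\frac{P(s^*)}{P(s)}=Y(s^*)-Y(s),\qquad \log\frac{P(r)}{P(T(r))}=Y(r)-Y(T(r)).$$

Since $s$ and $T(r)$ differ only on short pairs, $|Y(s)-Y(T(r))|\le2BLk$.

Next, $s^*$ and $r$ agree within $S$. For $i\in S$, let $A$ and $A'$ be the sets of items outside $S$ that precede $i$ in these two rankings. They have equal size. If $x\in A\setminus A'$ and $y\in A'\setminus A$, the two rankings order $x$ and $y$ differently. Neither has a long inversion outside $S$, so $|x-y|\le L$. Thus $|A\triangle A'|\le4L$, which gives $|Y(s^*)-Y(r)|\le4BLk$.

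The map $s\mapsto s^*$ is at most $M^k$-to-one. Consequently,
$$M^k\ge\sum_{s\in\mathcal B}P(s^*)\ge P(\mathcal B)\,e^{-6BLk}\,\frac{P(r)}{P(T(r))},$$
which proves (8).

Write $H$ for Shannon entropy. Given $T(r)$ and $k$, there are at most $M^{2k}$ possibilities for $r$. Also $H(k)=O(\gamma\log(1/\gamma))$, because the geometric law maximizes entropy for a given mean. Therefore
$$\mathrm{KL}(P'\|P)=\mathbb E_P\log\frac{P(r)}{P(T(r))}+H(r\mid T(r))=O(BL\gamma).$$

*Step 3: reduction to short pairs.* We have
$$\mathbb E_{P'}Z=\mathrm{KL}(P'\|G)-\mathrm{KL}(P'\|P)\ge-O(BL\gamma),\qquad \mathbb E_GZ=-\mathrm{KL}(G\|P).$$
The distribution $P'$ has no long inversions, and $T$ changes at most $2Lk$ short pairs. Subtracting the two expectations and using (7) gives
$$\mathrm{KL}(G\|P)\le\sum_{\text{short}}\theta_{ij}(f_{ij}-g_{ij})+O(BL\gamma).\tag{9}$$

*Step 4: adjacent swaps.* Let $y_{ij}$ be the probability under $G$ that $j$ immediately precedes $i$. Condition on the unordered pairs occupying ranks $(1,2),(3,4),\dots$. Under both $G$ and $P$, the orientations of these pairs are independent. The log-odds of inversion are $-\beta$ under $G$ and $-\beta+\theta_{ij}$ under $P$.

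With $v=\sigma(-\beta)\le1/2$, the divergence between the two orientation laws is
$$\log(1-v+ve^{\theta})-v\theta\ \ge\ v(1-v)\big(e^{-|\theta|}-1+|\theta|\big)\ \ge\ \frac{v\theta^2}{8B}.$$
The first inequality follows by integrating $\sigma'(-\beta+t)\ge\sigma'(-\beta)e^{-|t|}$ twice. The second uses $e^{-x}-1+x\ge x^2/(2+x)$ for $x\ge0$.

Apply the chain rule, repeat with ranks $(2,3),(4,5),\dots$, and average. Since $y_{ij}=v\cdot G(i,j\text{ are adjacent})$, we obtain
$$\mathrm{KL}(G\|P)\ge\frac1{16B}\sum_{i<j}y_{ij}\theta_{ij}^2.\tag{10}$$

We next compare $y_{ij}$ with $g_{ij}$. Suppose $j\succ i$ with exactly $t$ items between them. We can make the pair adjacent by moving $j$ down or by moving $i$ up. The changes in Kendall distance caused by these two moves sum to minus twice the number of intervening items with labels between $i$ and $j$. So at least one move does not decrease the probability of the ranking.

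Each move is injective for fixed $t$, so these rankings have total probability at most $2y_{ij}$. Every intervening item is inverted with $i$ or with $j$, so $t\le2L$ on $\mathcal B$. By (7),
$$g_{ij}\le6Ly_{ij}+\gamma/M^2.\tag{11}$$

*Step 5: conclusion.* By (1), $|f_{ij}-g_{ij}|\le2\sqrt{g_{ij}}\,h_{ij}+h_{ij}^2$. Using (11) and the inequality of arithmetic and geometric means,
$$|\theta_{ij}(f_{ij}-g_{ij})|\le\frac{y_{ij}\theta_{ij}^2}{32B}+192BL\,h_{ij}^2+2B\Big(\frac\gamma{M^2}+2h_{ij}^2\Big).$$
Sum over the short pairs and apply (9) and (10). This yields $\mathrm{KL}(G\|P)\le\frac12\mathrm{KL}(G\|P)+O(BL\gamma)$. The divergence is finite, so the theorem follows. ∎

> **Algorithm 5: MALLOWSTVD$(\Phi,B,\epsilon,\delta)$**
>
> 1. Set $L_0=\lceil2w\lambda\rceil$, $\gamma=c\epsilon^2/(BL)$ and $\eta^2=c\gamma/\lambda$.
> 2. Set $\hat G=$ FIT$(\Phi,\ c\eta/\sqrt{ML})$.
> 3. Run SCAN on $J(\hat G)$, with unit weights and accuracy $\eta$, for $P$ and $\hat G$.
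> 4. Return its decision, together with $\hat G$ if it accepts.

**Theorem 11.** Let $B\ge1$ and $e^{-B}\le\phi_-\le\phi_+<1$, and let $P$ be a $B$-bounded Babington Smith model. With probability at least $1-\delta$, MALLOWSTVD accepts if $P\in\mathcal M_\Phi$, and any model it returns satisfies $\mathrm{KL}(\hat G\|P)\le\epsilon^2$ and $\mathrm{TV}(P,\hat G)\le\epsilon$. Its expected number of comparisons is
$$O\!\left(\frac{BM}{(1-\phi_+)^2\,\epsilon^2}\,\lambda^6\right).$$

*Proof.* The total weight in step 3 is $O(ML)$. If $P\in\mathcal M_\Phi$, Lemmas 7 and 4 show that the test accepts.

Whenever it accepts, Lemma 4 gives $\sum_{J(\hat G)}h_{ij}^2\le\gamma$. For large $C_0$, we have $\lambda\ge\log(M^4/\gamma)$. Theorem 10 then bounds the divergence, and Pinsker's inequality bounds the total variation.

The cost is $O(\lambda^2Mw^2+\lambda^3ML/\eta^2)$, which gives the stated bound. ∎

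## 7. Lower bounds

We use the following change-of-measure inequality (Kaufmann et al., 2016, Lemma 1). Suppose an almost surely terminating test accepts $G$ and rejects $P$, each with probability at least $1-\delta$. If $N_{ij}$ counts its comparisons of $i$ and $j$, then
$$\sum_{i<j}\mathbb E_G[N_{ij}]\ \mathrm{kl}\big(G(i\succ j),P(i\succ j)\big)\ge\log\frac1{2.4\,\delta}.\tag{12}$$
Throughout this section, $M\ge4$ and $\delta\le1/4$. The model $G$ is Mallows with spread $\phi$, and we take its center to be the identity.

**Theorem 12.** There is an absolute $\epsilon_0>0$ such that the following holds for $\epsilon\le\epsilon_0$ and $\phi\in[1/2,1]$. Suppose a test accepts $G$, and rejects every distribution whose KS distance from every Mallows model exceeds $\epsilon$, each with probability at least $1-\delta$. Its expected number of comparisons on $G$ is
$$\Omega\!\left(\frac M{\epsilon^2}\min\Big\{M,\frac1{1-\phi}\Big\}\log\frac1\delta\right).$$

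*Proof.* Fix $i<j$ whose gap $d$ satisfies $2\le d\le\min\{M-2,\,1/(1-\phi)\}$. There are $\Omega(M\min\{M,1/(1-\phi)\})$ such pairs, and each has $\beta d\le2\log2$. We construct an alternative that differs from $G$ only on this pair.

Let $G^*$ be $G$ with the labels $i$ and $j$ exchanged. The two centers disagree on $2d-1$ pairs, all of gap at most $d$. By Lemma 3,
$$\mathrm{KL}(G\|G^*)\le\beta\cdot2d\cdot2\mu_d\le2\beta^2d^2\le4 .$$
The Bretagnolle–Huber inequality gives $1-\mathrm{TV}(G,G^*)\ge\omega:=e^{-4}/2$.

Let $o$ be the order of the other $M-2$ items. Let $x_i$ and $x_j$ count how many of them precede $i$ and $j$, respectively. The law of $(o,x_j)$ under $G$ is the law of $(o,x_i)$ under $G^*$. Given $o$, we can therefore recouple $x_i$ and $x_j$, preserving their conditional laws, so that $x_i=x_j$ with overall probability at least $\omega$.

On this event, either item may be placed first. The two choices give distributions whose probabilities of $i\succ j$ differ by at least $\omega$. Both agree with $G$ on every other pair. For small $\epsilon_0$, mixing one of them with $G$ gives a distribution $P$ that differs from $G$ by exactly $(3C_1+3)\epsilon$ on $(i,j)$, and nowhere else.

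We claim that $P$ must be rejected. Otherwise, some Mallows model $G'$ is within $\epsilon$ of $P$ on all pairs, and hence within $\epsilon$ of $G$ on all pairs except $(i,j)$. There are two cases.

- If $\mu_1>\epsilon$, the pairs $(k,k+1)$ force $G'$ to have the same center as $G$. Another pair has gap $d$, so $G'$ and $G$ also differ by at most $\epsilon$ on $(i,j)$.
- If $\mu_1\le\epsilon$, the pair $(i,i+1)$ has margin at most $\epsilon$ under $G$ and at most $2\epsilon$ under $G'$. Apply the third claim of Lemma 3 to $(i,j)$ and $(i+1,j)$ in each model. It shows that $G'$ and $G$ differ by at most $(3C_1+1)\epsilon$ on $(i,j)$.

In either case, $G'$ differs from $P$ by at least $2\epsilon$ on $(i,j)$, a contradiction.

By (3), $1-F(3)\le g_d\le1/2$. The only nonzero divergence in (12) is therefore $O(\epsilon^2)$, so $\mathbb E_GN_{ij}=\Omega(\epsilon^{-2}\log(1/\delta))$. Summing over the pairs proves the theorem. ∎

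A two-sample test with one population simulated from $G$ is a test of this kind. Thus Theorem 6 is also optimal up to logarithms at every Mallows model with $\phi\ge1/2$, for $\epsilon\le\epsilon_0$.

**Theorem 13.** Let $\phi\in[1/2,1)$ and $\epsilon\le(1-\phi)/20$. Suppose a test accepts $G$, and rejects every 1-bounded Babington Smith model whose total variation distance from every Mallows model exceeds $\epsilon$, each with probability at least $1-\delta$. Its expected number of comparisons on $G$ is $\Omega(M\epsilon^{-2}\log(1/\delta))$.

*Proof.* For odd $i<M$, let $X_i=\mathbf 1[i+1\succ i]$. Exchanging the labels $i$ and $i+1$ changes the Kendall distance by one and preserves the other $X$'s. So these variables are independent under $G$, with mean $v=\phi/(1+\phi)\in[1/3,1/2]$.

Set $t=10\epsilon$ and $P_i=(1+t(X_i-v))\,G$. This is a 1-bounded Babington Smith model. Its pairwise probabilities differ from those of $G$ by at most $t/4$. Since $\mu_1\ge(1-\phi)/4\ge5\epsilon$, any Mallows model within $\epsilon$ of $P_i$ must have the identity as its center.

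Such a model gives all pairs $(k,k+1)$ the same inversion probability. Under $P_i$, two of these probabilities differ by $tv(1-v)>2\epsilon$. Hence $P_i$ must be rejected.

For any comparison indicator $X$, its mean changes by $t\operatorname{Cov}_G(X_i,X)$. Since $P_i\ge G/2$, the corresponding divergence in (12) is at most $4t^2\operatorname{Cov}_G(X_i,X)^2/\operatorname{Var}_GX$. By Bessel's inequality, these bounds sum over $i$ to at most $4t^2v(1-v)\le t^2$. Adding (12) over the $\lfloor M/2\rfloor$ alternatives completes the proof. ∎

**Remark 14.** Adaptivity is essential for GOF. Every pair has gap 2 for some center. If $\Phi$ contains a spread of at least $1/2$ and $\epsilon\le\epsilon_0$, the proof of Theorem 12 shows that a design fixed in advance must compare every pair $\Omega(\epsilon^{-2})$ times. It therefore needs $\Omega(M^2/\epsilon^2)$ comparisons.

## 8. Conclusion and future work

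The Mallows assumption can be checked with the same feedback used for elicitation. For fixed spread below 1, a nearly linear number of comparisons certifies every bounded statistic that pairwise data determine, whatever the population is. Within the bounded Babington Smith family, it certifies the distribution itself.

Our bounds leave several gaps. The logarithmic factors are large, and we have not evaluated the algorithms empirically. In Theorem 11, we do not know the optimal dependence on $1-\phi_+$, or whether the bound on the parameters can be removed.

The tests are also not guaranteed to accept a population merely because it is close to Mallows. A tolerant test, which accepts at distance $\epsilon/2$ and rejects at distance $\epsilon$, may be substantially more expensive. Finally, Theorem 6 gives a goodness-of-fit test for any family that can be fitted to the accuracy in (5). It would be useful to determine the resulting rates for Plackett–Luce models and for mixtures.
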